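# A short proof of the convergence of an inexact Newton interior-point method for Karush–Kuhn–Tucker systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence theorem of Bonettini, Galligani and Ruggiero for an inexact Newton interior-point method.

The centrality conditions define a convex cone in the space of residuals, and the linearized step aims at an interior point of this cone. As a result, one test on the variation of the Jacobian guarantees feasibility, centrality and sufficient decrease. This test yields global convergence under nonsingularity, boundedness and rank conditions. It also yields unit steps and superlinear convergence to a nonsingular limit, when the Jacobian is Lipschitz continuous and the centering parameter vanishes more slowly than the residual.

Two hypotheses, on the rank of the equality constraints and on the order of the centering parameter, are taken in the sense in which the original proof uses them. Examples show that their weaker readings make the theorem false.

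*Keywords:* Nonlinear programming; Interior-point method; Inexact Newton method; Global convergence; Superlinear convergence

## 1. Introduction

Large nonlinear programming problems, such as discretized optimal control problems, are often solved by applying a Newton interior-point (IP) method to their Karush–Kuhn–Tucker (KKT) conditions. El-Bakry, Tapia, Tsuchiya and Zhang [8] globalized this method by two centrality conditions and a line search on the residual; see [6] for weaker assumptions and [11] for an extension to manifolds. Variants that solve the linear systems approximately are studied in [1–3,5,9]. Our subject is the main theorem of Bonettini, Galligani and Ruggiero [2, Theorem 5]. Under suitable hypotheses, it asserts that a nonsingular limit point attracts the whole sequence, that the residuals vanish, and that the local rate is superlinear.

The proof in [2] first bounds the inverse Jacobians through a block factorization. It then derives separate steplength bounds for feasibility, for each centrality condition and for sufficient decrease, and invokes a global theorem of Eisenstat and Walker [7]. For the local rate it examines the four requirements again and applies the theory of Dembo, Eisenstat and Steihaug [4].

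In this paper one sufficient condition replaces the four steplength bounds, and the same condition serves in the global and in the local analysis. No factorization, second-order expansion or external convergence theorem is needed. Lipschitz continuity enters only in the rate.

Several ingredients are known. Describing the admissible iterates by a set in the range of the map is an idea found in [10,12]. Bounding a step by the decrease of the residual, so as to trap the iterates near a limit point, is an argument of [7]. Deducing positivity of the variables from positivity of their products is customary in IP methods, and the passage from part (a) to part (b) of the theorem follows [2]. Our contribution is the single steplength criterion of Theorems 1 and 2 and its use for all three assertions.

Section 2 recalls the method. Section 3 gives the hypotheses and the proof. Two hypotheses of [2] must be read as its proof uses them: the equality constraints have independent gradients also at limit points of the primal iterates, and $\sigma_k=O(\|H(v^{(k)})\|^\xi)$ denotes an exact order. Section 4 shows that the theorem fails otherwise.

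Throughout, vectors carry the Euclidean norm, matrices carry the induced norm, and $e=(1,\dots,1)^T\in\mathbb R^m$.

## 2. The Newton interior-point method for Karush–Kuhn–Tucker systems

Let $f:\mathbb R^n\to\mathbb R$, $g_1:\mathbb R^n\to\mathbb R^{neq}$ and $g_2:\mathbb R^n\to\mathbb R^m$ be twice continuously differentiable, and consider
$$
\min f(x),\qquad g_1(x)=0,\qquad g_2(x)\ge 0. \tag{1}
$$
With slack variables $s$ and $v=(x,\lambda_1,\lambda_2,s)$, the KKT conditions are
$$
H(v)=0,\qquad s\ge0,\qquad \lambda_2\ge0, \tag{2}
$$
where $S=\operatorname{diag}(s)$, $\Lambda_2=\operatorname{diag}(\lambda_2)$ and
$$
H(v)=\begin{pmatrix}H_1(v)\\ S\Lambda_2e\end{pmatrix},\qquad
H_1(v)=\begin{pmatrix}\nabla f(x)-\nabla g_1(x)\lambda_1-\nabla g_2(x)\lambda_2\\ -g_1(x)\\ s-g_2(x)\end{pmatrix}.
$$

The method starts from $v^{(0)}$ with $s^{(0)},\lambda_2^{(0)}>0$. It uses constants $\beta,\theta\in(0,1)$, a sequence $1>\gamma_0\ge\gamma_1\ge\dots\ge\frac12$, and constants $\tau_1,\tau_2>0$ such that
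$$
\tau_1\frac{s^{(0)T}\lambda_2^{(0)}}m\le\min_i s_i^{(0)}\lambda_{2,i}^{(0)},\qquad
\tau_2\|H_1(v^{(0)})\|\le s^{(0)T}\lambda_2^{(0)}.
$$
In particular $\tau_1\le1$.

We regard the centrality functions as functions of the residual. For $y=(p,z)$, partitioned like $H$, set
$$
\varphi_\gamma(y)=\min_i z_i-\gamma\tau_1\frac{e^Tz}{m},\qquad
\psi_\gamma(y)=e^Tz-\gamma\tau_2\|p\|.
$$
Both functions are concave and positively homogeneous. For $\gamma\in[\frac12,1)$ both have Lipschitz constant at most $L=1+\sqrt m+\tau_2$. The points satisfying the feasibility and centrality conditions form the closed set
$$
\mathcal N_\gamma=\{v:\ s\ge0,\ \lambda_2\ge0,\ \varphi_\gamma(H(v))\ge0,\ \psi_\gamma(H(v))\ge0\}.
$$
This set grows as $\gamma$ decreases, and $v^{(0)}\in\mathcal N_{\gamma_0}$. Moreover,
$$
v\in\mathcal N_\gamma,\quad H(v)\ne0\quad\Longrightarrow\quad s>0,\quad\lambda_2>0. \tag{3}
$$
Indeed, if one product $s_i\lambda_{2,i}$ vanishes, then $\varphi_\gamma\ge0$ forces all of them to vanish, and $\psi_\gamma\ge0$ then forces $H_1(v)=0$.

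Write $h_k=\|H(v^{(k)})\|$. The method stops if $h_k=0$. Otherwise it chooses $\sigma_k,\delta_k,\mu_k$ such that, for a fixed $\eta<1$,
$$
\delta_k\ge0,\qquad \sigma_k>\delta_k(1+\gamma_k\tau_2),\qquad \sigma_k+\delta_k\le\eta, \tag{4}
$$
$$
\frac{s^{(k)T}\lambda_2^{(k)}}m\le\mu_k\le\frac{h_k}{\sqrt m}. \tag{5}
$$
The direction $\Delta v^{(k)}$ is any vector for which
$$
H(v^{(k)})+H'(v^{(k)})\Delta v^{(k)}=w^{(k)}:=\begin{pmatrix}r^{(k)}\\ \sigma_k\mu_ke\end{pmatrix},\qquad \|r^{(k)}\|\le\delta_kh_k. \tag{6}
$$
As in [2], the inner residual $r^{(k)}$ does not affect the complementarity block. By (5) and (6),
$$
\|w^{(k)}\|\le(\sigma_k+\delta_k)h_k. \tag{7}
$$

Put $v^{(k)}(\alpha)=v^{(k)}+\alpha\Delta v^{(k)}$. The next iterate is $v^{(k+1)}=v^{(k)}(\alpha_k)$, where the damping parameter $\alpha_k$ is found as follows.

1. *Feasibility and centrality.* Let $\bar\alpha_k$ be the largest number in $[0,1]$ such that $v^{(k)}(\alpha)\in\mathcal N_{\gamma_k}$ for all $\alpha\in[0,\bar\alpha_k]$. This is the number $\alpha_k^{(2)}$ of [2, Section 3].

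2. *Backtracking.* Let $\alpha_k$ be the first $\alpha$ among $\bar\alpha_k,\theta\bar\alpha_k,\theta^2\bar\alpha_k,\dots$ that satisfies
$$
\|H(v^{(k)}(\alpha))\|\le\bigl(1-\beta\alpha(1-\sigma_k-\delta_k)\bigr)h_k. \tag{8}
$$

## 3. Analysis of the convergence

Let $\bar\gamma=\lim\gamma_k$ and
$$
\Omega=\{v\in\mathcal N_{\bar\gamma}:\ \|H(v)\|\le h_0\}.
$$
This closed set is the set $\Omega(0)$ of [2], with the sign constraints and the value of $\gamma$ made explicit. We shall use the following conditions.

- **C1** (i) $H_1'$ is Lipschitz continuous on $\Omega$. (ii) $\nabla g_1$ has full column rank at every limit point of $\{x^{(k)}\}$.
- **C2** Both $\{x^{(k)}\}$ and $\{\lambda_2^{(k)}\}$ are bounded.
- **C3** $H'(v)$ is nonsingular at every $v\in\Omega$ with $s>0$.
- **C4** If $\sigma_k\to0$, then $h_k\to0$.

Conditions C1(i), C2 and C3 are those of [2]. There the rank condition is stated "in $\Omega(0)$", but it is used to bound the pseudoinverses of $\nabla g_1(x^{(k)})$ uniformly in $k$, which requires C1(ii).

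Condition C4 holds if $\sigma_k\ge\sigma_{\min}>0$, as assumed in [2] for global convergence. It also holds if $\sigma_k$ is bounded below by a positive multiple of $h_k^\xi$, $\xi>0$. It thus covers the global and the local choices of $\sigma_k$ together.

We first show that a ball around $w^{(k)}$, of radius proportional to $\sigma_kh_k$, consists of central residuals of small norm.

**Theorem 1.** *There is a constant $c\in(0,1)$, independent of $k$, with the following property. If $v^{(k)}\in\mathcal N_{\gamma_k}$, $h_k>0$ and (4)–(6) hold, then every $y$ with $\|y-w^{(k)}\|\le c\sigma_kh_k$ satisfies*
$$
\varphi_{\gamma_k}(y)>0,\qquad\psi_{\gamma_k}(y)>0,\qquad
\|y\|\le\bigl(1-\beta(1-\sigma_k-\delta_k)\bigr)h_k .
$$

**Proof.** Drop the index $k$ and put $\kappa=\gamma\tau_2\in[\tau_2/2,\tau_2]$. Since $\kappa\|H_1(v)\|\le s^T\lambda_2$ and $\|S\Lambda_2e\|\le s^T\lambda_2$, we have
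$$
m\mu\ge s^T\lambda_2\ge\frac{\kappa}{\sqrt{1+\kappa^2}}\,h .
$$
Also $\|r\|\le\sigma h/(1+\kappa)$ by (4). Hence
$$
\varphi_\gamma(w)=(1-\gamma\tau_1)\sigma\mu\ge\frac{(1-\gamma_0)\kappa}{m\sqrt{1+\kappa^2}}\,\sigma h,
$$
$$
\psi_\gamma(w)=m\sigma\mu-\kappa\|r\|\ge\Bigl(\frac{\kappa}{\sqrt{1+\kappa^2}}-\frac{\kappa}{1+\kappa}\Bigr)\sigma h .
$$
The two coefficients of $\sigma h$ are positive continuous functions of $\kappa\in[\tau_2/2,\tau_2]$, so they have a common lower bound $c_0>0$. Take
$$
c=\min\{c_0/(2L),\ (1-\beta)(1-\eta)\}.
$$
The first two assertions follow from the Lipschitz bound $L$. The third follows from (7), because $c\sigma\le(1-\beta)(1-\sigma-\delta)$. $\square$

We now compare this radius with the variation of the Jacobian along the step. Define
$$
E_k(t)=\bigl(H'(v^{(k)}(t))-H'(v^{(k)})\bigr)\Delta v^{(k)},
$$
$$
t_k=\max\{a\in[0,1]:\ \|E_k(t)\|\le c\sigma_kh_k\ \text{ for all }t\in[0,a]\}. \tag{9}
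$$
Since $E_k$ is continuous and $E_k(0)=0$, we have $t_k>0$ when $h_k>0$.

**Theorem 2.** *Under the hypotheses of Theorem 1, every $\alpha\in(0,t_k]$ satisfies $v^{(k)}(\alpha)\in\mathcal N_{\gamma_k}$ and (8). Consequently the backtracking terminates, with $\alpha_k\ge\theta t_k$. If $t_k=1$, then $\alpha_k=1$ and $h_{k+1}\le3\sigma_kh_k$.*

**Proof.** By (6), the derivative of $t\mapsto H(v^{(k)}(t))$ is $w^{(k)}-H(v^{(k)})+E_k(t)$. Integrating gives
$$
H(v^{(k)}(\alpha))=(1-\alpha)H(v^{(k)})+\alpha y,\qquad y=w^{(k)}+\frac1\alpha\int_0^\alpha E_k(t)\,dt. \tag{10}
$$
For $\alpha\in(0,t_k]$, Theorem 1 applies to $y$. The triangle inequality gives (8), and concavity shows that $\varphi_{\gamma_k}$ and $\psi_{\gamma_k}$ are positive at $H(v^{(k)}(\alpha))$.

Positivity of $\psi_{\gamma_k}$ makes the sum of the products $s_i\lambda_{2,i}$ positive, and then positivity of $\varphi_{\gamma_k}$ makes each product positive. So no component of $s$ or $\lambda_2$ vanishes for $\alpha\in(0,t_k]$. These components are positive at $\alpha=0$ by (3), hence they remain positive. Thus $v^{(k)}(\alpha)\in\mathcal N_{\gamma_k}$.

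It follows that $\bar\alpha_k\ge t_k$ and that only trial values larger than $t_k$ can be rejected. This proves the assertions on $\alpha_k$. If $t_k=1$, then (10) and (7) give $h_{k+1}\le(\sigma_k+\delta_k+c\sigma_k)h_k\le3\sigma_kh_k$. $\square$

Under C3 the method is therefore well defined. Indeed, let $v^{(k)}\in\mathcal N_{\gamma_k}\cap\Omega$ and $h_k>0$. By (3) and C3, a direction satisfying (6) exists. Theorem 2 then produces $v^{(k+1)}\in\mathcal N_{\gamma_k}\subseteq\mathcal N_{\gamma_{k+1}}$ with $h_{k+1}<h_k$. By induction, the method either stops at a solution of (2) or generates an infinite sequence in $\Omega$.

**Theorem 3.** *Assume C3 and C4, and let $\{v^{(k)}\}$ be an infinite sequence generated by the method of Section 2.*

*(a) If $v^\ast$ is a limit point of $\{v^{(k)}\}$ and $H'(v^\ast)$ is nonsingular, then $v^{(k)}\to v^\ast$ and $H(v^{(k)})\to0$.*

*(b) Every limit point of $\{v^{(k)}\}$ satisfies the KKT conditions (2). If C1(ii) and C2 hold, then a limit point exists and $H(v^{(k)})\to0$.*

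*(c) Assume C1(i), and let $v^{(k)}\to v^\ast$ with $H'(v^\ast)$ nonsingular. If $h_k/\sigma_k\to0$, then $\alpha_k=1$ for all large $k$, and*
$$
\|v^{(k+1)}-v^\ast\|=O\bigl(\sigma_k\|v^{(k)}-v^\ast\|\bigr). \tag{11}
$$
*In particular, if $c_1h_k^\xi\le\sigma_k\le c_2h_k^\xi$ for large $k$, with $c_1,c_2>0$ and $0<\xi<1$, then eventually $\alpha_k=1$ and the convergence is superlinear, with Q-order at least $1+\xi$.*

**Proof.** *Part (a).* Let $h^\ast$ be the limit of the decreasing sequence $\{h_k\}$. Choose $\rho,M>0$ such that $\|H'(v)^{-1}\|\le M$ whenever $\|v-v^\ast\|\le\rho$. If $v^{(k)}$ lies in this ball, then (6) and (7) give $\|\Delta v^{(k)}\|\le2Mh_k$, and (8) gives
$$
\|v^{(k+1)}-v^{(k)}\|\le2M\alpha_kh_k\le K(h_k-h_{k+1}),\qquad K=\frac{2M}{\beta(1-\eta)}. \tag{12}
$$
Set $D_k=\|v^{(k)}-v^\ast\|+K(h_k-h^\ast)$. By (12), $D_k\le\rho$ implies $D_{k+1}\le D_k$. Since $\liminf D_k=0$, we conclude that $D_k\to0$. Thus $v^{(k)}\to v^\ast$.

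Let $u^{(k)}=v^{(k)}(t_k)$, which belongs to $\Omega$ by Theorem 2. If $t_k<1$, maximality in (9) gives $\|E_k(t_k)\|=c\sigma_kh_k$. Therefore, for all large $k$ with $t_k<1$,
$$
c\sigma_k\le2M\,\|H'(u^{(k)})-H'(v^{(k)})\|,\qquad \|u^{(k)}-v^{(k)}\|\le2Mt_kh_k. \tag{13}
$$

Suppose that $h^\ast>0$. Then (12) gives $\alpha_k\to0$, so $t_k\le\alpha_k/\theta\to0$. By (13) and the continuity of $H'$, we obtain $u^{(k)}\to v^\ast$ and $\sigma_k\to0$. This contradicts C4. Hence $h^\ast=0$.

*Part (b).* A limit point $\bar v$ belongs to $\Omega$. If $H(\bar v)\ne0$, then $H'(\bar v)$ is nonsingular by (3) and C3, and part (a) gives the contradiction $H(\bar v)=0$. So $\bar v$ satisfies (2). By monotonicity, the existence of one limit point implies $h_k\to0$.

Assume now C1(ii) and C2. Since $\|H_1(v^{(k)})\|\le h_0$, the third and first blocks of $H_1$ show that $s^{(k)}$ and $\nabla g_1(x^{(k)})\lambda_1^{(k)}$ are bounded. Take a subsequence on which $x^{(k)}$ converges. On it $\nabla g_1(x^{(k)})$ tends to a matrix of full column rank, so $\lambda_1^{(k)}$ is bounded there. Hence $\{v^{(k)}\}$ has a limit point.

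*Part (c).* The last block row of $H'(v)$ is linear in $v$, so by C1(i) the map $H'$ has a Lipschitz constant $\Gamma$ on $\Omega$. For large $k$ with $t_k<1$, (13) gives
$$
c\sigma_k\le4M^2\Gamma h_k .
$$
As $h_k/\sigma_k\to0$, this can happen only finitely often. Thus eventually $t_k=1$, and Theorem 2 gives $\alpha_k=1$ and $h_{k+1}\le3\sigma_kh_k$.

By part (a), $H(v^\ast)=0$. Since $H'(v^\ast)$ is nonsingular, the ratio $h_k/\|v^{(k)}-v^\ast\|$ lies between two positive constants for large $k$. This proves (11).

Finally, if $c_1h_k^\xi\le\sigma_k\le c_2h_k^\xi$, then $h_k/\sigma_k\le h_k^{1-\xi}/c_1\to0$ by part (a), and $\sigma_k=O(\|v^{(k)}-v^\ast\|^\xi)$. The last assertion follows from (11). $\square$

Parts (a)–(c) give the corresponding parts of [2, Theorem 5]. The further hypothesis $\delta_k=O(h_k)$, made there in part (c), is not needed.

## 4. Examples on the hypotheses

The following examples are not used in the proof. They justify our reading of two hypotheses of [2].

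**Example 1 (the rank condition).** Full rank at the points of $\Omega(0)$ alone does not imply $h_k\to0$. Take $f(x)=x$, $g_1(x)=x^2+\frac12$ and $g_2(x)\equiv1$, so that
$$
H(v)=\bigl(1-2x\lambda_1,\ -x^2-\tfrac12,\ s-1,\ s\lambda_2\bigr)^T .
$$
Start from $(x,\lambda_1,\lambda_2,s)=(\frac14,2,\frac12,1)$, and use $\sigma_k=\frac12$, $\delta_k=0$. Then $h_0^2=145/256<1$. On the whole level set $\|H(v)\|\le h_0$ we have
$$
0<|x|<1,\qquad s\ge1-h_0,\qquad|\lambda_2|\le\frac{h_0}{1-h_0}.
$$
On this set $\nabla g_1(x)=2x\ne0$ and $\det H'(v)=4x^2s\ne0$. Since $H'$ is affine, C1(i) and C2–C4 all hold. Nevertheless $h_k\ge\frac12$ for every $k$.

**Example 2 (the order of $\sigma_k$).** In [2, Theorem 5(c)] the standing bound $\sigma_k\ge\sigma_{\min}$ must be dropped, since it is incompatible with $\sigma_k=O(h_k^\xi)$ and $h_k\to0$. The proof there needs $\sigma_k\mu_k$ to dominate terms of order $h_k^2$, so it uses a lower bound on $\sigma_k$ as well. We show that the upper bound alone does not give unit steps.

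Take $f(x)=x-x^2/2$, $g_2(x)=x$ and no equality constraints. With $v=(x,\lambda,s)$,
$$
H(v)=(1-x-\lambda,\ s-x,\ s\lambda)^T,\qquad\det H'(v)=s-\lambda .
$$
Start from $v^{(0)}=(\frac1{20},\frac9{10},\frac1{10})$, for which $h_0<\frac18$. A point of $\Omega$ with $s=\lambda$ would satisfy both $s^2<\frac18$ and $|1-2s|<\frac14$, which is impossible. So C3 holds, and C1 is immediate.

Choose $\delta_k=0$, $\mu_k=s^{(k)}\lambda^{(k)}$ and $\sigma_k=s^{(k)}$. Since $H_1$ is affine, $H_1(v^{(k+1)})=(1-\alpha_k)H_1(v^{(k)})$. Its two components therefore stay equal, which means $s^{(k)}+\lambda^{(k)}=1$. For $s=s^{(k)}\in(0,\frac1{10}]$, equation (6) gives
$$
\Delta s=-\frac{s(1-s)^2}{1-2s},\qquad s+\Delta s=-\frac{s^3}{1-2s}<0 .
$$
By induction and (3), we have $\alpha_k<1$, $H_1(v^{(k)})\ne0$ and $0<s^{(k)}\le\frac1{10}$ for all $k$.

Condition C2 follows because $|x^{(k)}-s^{(k)}|\le h_0$. From $\lambda^{(k)}\in[\frac9{10},1)$ and the second centrality condition we get
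$$
\tfrac9{10}\sigma_k\le h_k\le(1+2/\tau_2)\sigma_k,
$$
so C4 holds too. By Theorem 3(b), $h_k\to0$. Hence $v^{(k)}\to(0,1,0)$, where $H'$ is nonsingular.

Thus $\sigma_k=O(h_k^\xi)$ for every $\xi\in(0,1)$, yet no unit step is ever taken. The example also shows that $h_k/\sigma_k\to0$ in Theorem 3(c) cannot be weakened to boundedness of this ratio.

## 5. Conclusions

The convergence theory of the method rests on the convex combination (10). It shows that a step is shortened only when the Jacobian varies along it by an amount at least proportional to $\sigma_k$, as expressed near a nonsingular limit point by (13). Under C3 and C4, continuity of the Jacobian then excludes stagnation at a nonzero residual, provided a limit point exists, which C1(ii) and C2 ensure. At a nonsingular limit, Lipschitz continuity and $h_k=o(\sigma_k)$ eventually exclude any shortening, and the rate is superlinear when also $\sigma_k\to0$.
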